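# Complexity costs, rare mutation and cycles of co-operation among all finite automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycles of co-operation and defection in the iterated prisoner's dilemma are usually studied for three or four selected strategies. We prove that they can persist when every finite automaton is admitted. We consider a discounted game long enough for retaliation to deter defection, with a small complexity cost $c$ charged for both states and transitions. Mutations occur at rate $u$; they must supply unconditional defectors, and only rarely their more complex mimics. For the deterministic limits of the Moran, linear Moran and local processes we find an explicit constant $K$ with the following property. If $\kappa<K$ and $e^{-\kappa/c}\le u\ll c^2$, an open set of populations oscillates for ever and co-operates, on average, in all but a fraction $O(c)$ of its matches. If $\kappa>K$ and $u\le e^{-\kappa/c}$, the three-strategy game has no periodic orbit. For small $c$ and these three rules, this locates the border of the limit-cycle phase, a problem left open by Bladon, Galla and McKane. For the Fermi process we prove persistence in a narrower range of $u$. We also obtain the period and size of small-amplitude cycles and, for finite strategy sets, a lifetime at least exponential in the population size.

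## I. INTRODUCTION

Evolutionary models of repeated games usually begin with a short list of strategies. This makes the dynamics tractable, but it leaves open whether the conclusions describe the game or only the list. A prominent example is the cycle found by Imhof, Fudenberg and Nowak [1] in the iterated prisoner's dilemma (PD). Tit-for-tat (TFT), which pays a complexity cost, displaces always defect (AllD). It is then undercut by the cheaper always co-operate (AllC), which AllD in turn exploits.

Bladon, Galla and McKane [2] mapped the phase diagram of this model for four update rules, computed the spectra of its noise-induced oscillations, and added a fourth strategy. They found limit cycles numerically, and left open both a proof of their existence and the position of the border at which they disappear as mutation becomes rare. Toupo, Rand and Strogatz [3] located Hopf bifurcations in the undiscounted three-strategy game and followed its homoclinic border by numerical continuation. The effect of mutation in larger strategy sets has been explored mainly by computation [4,5].

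There are good reasons to doubt that such a cycle survives once the list is dropped. In the error-free game no pure strategy is evolutionarily stable [6], and equilibria can be undermined by sequences of mutants [7]. If the states of an automaton are costly, AllD is evolutionarily stable and the more co-operative automata are not [8,9]. If transitions are costly too, pure equilibria involve no co-operation at all [10]. Positive results have been obtained by introducing mistakes [11], weakening the notion of stability [9,12], or passing to mixed equilibria [13]. These results concern populations at rest.

Here we show that the cycle can resist all other automata at once, with Grim in the role of TFT. We require a small cost $c$ under which Grim is the cheapest effective retaliator, a mutation rate in a specified window below $c^2$, and a supply of AllD mutants that is not swamped by their mimics. The result is local in the space of populations and uniform in the set of strategies. For three of the four update rules we also find the lower edge of the window, on a logarithmic scale, and show that it is sharp for the game of Refs. [1,2].

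The difficulty is that selection against many of the additional strategies is only of order $c$, while their growth rates oscillate with a much larger amplitude. Moreover, AllD almost vanishes in every cycle, so that infinitely many rival exploiters have the chance to replace it. We overcome this with an exact identity which compares any strategy with a combination of AllC, AllD and Grim. The other ingredients are adapted from classical tools: Volterra's function for the Lotka–Volterra form of the replicator equation [14], products of powers of frequencies as used to eliminate dominated strategies [15], and the entry–exit integral for delayed loss of stability [16].

Section II defines the model and Sec. III states the results. The basic estimates are derived in Sec. IV. They are used in Sec. V to construct the cycles, and Sec. VI shows that the three-strategy game has none beyond the border. Finite populations are treated in Sec. VII, and Sec. VIII discusses what remains open.

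## II. MODEL AND DEFINITIONS

### A. Iterated PD with complexity costs

Two players repeat a PD with payoffs $T>R>P>S$, continuing after each round with probability $\delta\in(0,1)$. The expected number of rounds is $m=1/(1-\delta)$. A strategy is a deterministic rule for choosing an action given the opponent's past moves, and $a_{ij}$ is the expected total payoff of $i$ against $j$.

The strategy set $\mathcal S$ is finite or countable, and may consist of all finite automata. It contains AllC, AllD and Grim, labelled $1,2,3$. Grim co-operates until the opponent defects and then defects for ever. We call these three strategies *residents* and all others *outsiders*. Among residents the payoffs are

$$
\begin{pmatrix} mR& mS& mR\\ mT& mP& T+(m-1)P\\ mR& S+(m-1)P& mR\end{pmatrix}. \tag{1}
$$

AllC and AllD are free, Grim costs $c_3=c>0$, and an outsider $s$ costs $c_s\in[0,\bar c]$, where $\bar c>0$ is fixed. Replacing Grim by TFT does not change Eq. (1), so $\mathcal S=\{1,2,3\}$ is the game of Refs. [1,2]. We write

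$$
\alpha=m(T-R),\quad \beta=mR-T-(m-1)P,\quad p=P-S,\quad b=(m-1)p, \tag{2}
$$

and assume throughout that $\beta>0$, so that retaliation deters defection. We also set $x_0=\beta/(\alpha+\beta)$, $z_0=1-x_0$ and $X_0=\beta/\alpha$.

Suppose that $s$ co-operates with AllC for $n$ rounds before it first defects. Put $\lambda_s=\delta^n$, with $\lambda_s=0$ if it never defects. Let $n_{s1}$ and $n_{s3}$ be the expected numbers of rounds in which $s$ co-operates after this first defection, against AllC and Grim respectively. Let $n_{s2}$ be the expected total number of rounds in which it co-operates against AllD. The quantity

$$
\rho_s=\frac{m(1-\lambda_s)-n_{s2}}{m-1} \tag{3}
$$

measures how well $s$ discriminates between co-operators and defectors. It is $0$ for AllC and AllD, and $1$ for Grim and TFT.

**Assumption 1.** For a fixed $\theta>0$, every outsider has $c_s\ge(\rho_s+\theta)c$.

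For example, suppose that an automaton has $n$ states, and that in $n'$ of them the next state depends on the opponent's move. Fix any $\theta_0>0$ and charge

$$
c\,\frac{n-1+\theta_0n'}{1+\theta_0}, \tag{4}
$$

using the cheapest automaton for each strategy and capping the cost at $\bar c$. The choice $\theta_0=1$ counts transitions, in the spirit of Ref. [10]. Appendix B shows that for small $c$ Assumption 1 then holds for the set of **all finite automata**.

### B. Microscopic dynamics and mutation

Let $x_i$ be the frequency of strategy $i$. We write $x,y,z$ for $x_1,x_2,x_3$, and $v=1-x-y-z$ for the frequency of outsiders. Payoffs and fitnesses are $\pi_i=\sum_ja_{ij}x_j-c_i$ and $f_i=1-w+w\pi_i$, with $w>0$ and mean fitness $\phi=\sum_i x_if_i$.

Following Ref. [2], in a population of size $N$ an offspring of type $i$ replaces a player of type $j$ at rate $Nx_ix_jg_{ij}$. For the Moran, linear Moran, local and Fermi processes, respectively,

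$$
2g_{ij}=\frac{f_i}{\phi},\qquad 1+\frac{f_i-\phi}{\Delta},\qquad 1+\frac{f_i-f_j}{\Delta},\qquad 1+\tanh\frac{f_i-f_j}{2}. \tag{5}
$$

We assume that these rates are non-negative, and that $\Delta$ (for the Moran process, each $f_i$) lies between two fixed positive constants. With probability $u$ the offspring's type is redrawn from a distribution $(Q_{il})_{l\in\mathcal S}$. The mutation rule of Ref. [2] has $Q_{il}=1/3$, with our $u$ equal to three times theirs.

With $\bar g_i=\sum_jx_jg_{ij}$, the deterministic dynamics is

$$
\dot x_j=\omega\,x_j\sum_ix_i\,\psi(\pi_j-\pi_i)+u\Big(\sum_ix_i\bar g_iQ_{ij}-x_j\bar g_j\Big). \tag{6}
$$

For the first three rules $\psi(r)=r$, and $\omega$ equals $w/2\phi$, $w/2\Delta$ and $w/\Delta$ respectively. For the Fermi process $\psi(r)=(2/w)\tanh(wr/2)$ and $\omega=w/2$. Payoffs are bounded, so Eq. (6) is Lipschitz on the simplex of $\ell^1(\mathcal S)$ and preserves it. Open sets are understood relative to this simplex.

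A *mimic* is an outsider which defects in each of the first three rounds against Grim. In the next two assumptions $q>0$ is fixed, and $h$ is a small constant supplied by the theorems.

**Assumption 2.** $Q_{12}+Q_{32}\ge q$, and $\sum_{s\text{ mimic}}(Q_{1s}+Q_{3s})\le h$.

The mutation matrix is otherwise arbitrary. Mimics need at least three states (Appendix B), so the second condition is empty for automata with at most two states.

**Assumption 3.** Each $a_{ij}$ differs from its error-free value by at most $hc$.

This includes the error-free game. It also allows trembling-hand errors whose probability is a sufficiently small multiple of $c$.

## III. MAIN RESULTS

The *fixed data* are $T,R,P,S,\delta,\bar c,\theta,q,w$, the update rule, and the bounds on $\Delta$ or $f_i$. They do not include $\mathcal S$ or $Q$. Let

$$\Lambda=\ln(c^2/u),$$

and let $\omega_0$ be $\omega$ evaluated at $\phi=1-w+wmR$.

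**Theorem 1.** *Given the fixed data and $\epsilon>0$, there are $h>0$ and $C_0$ with the following property. Suppose that $c\le h$, that Assumptions 1–3 hold, and that*

$$
e^{-h/c}\le u\le hc^2. \tag{7}
$$

*For the Fermi process, replace the lower limit by $\exp(-hc^{-1/3})$. Then there are a non-empty open set $\mathcal U$ and a time $t_0$ such that:*

*(i) Every solution of Eq. (6) starting in the closure of $\mathcal U$ lies in $\mathcal U$ for all $t\ge t_0$. The upper limit of its time average of $1-x-z$ is at most $C_0c$.*

*(ii) After a transient, each such solution divides into an infinite sequence of cycles of bounded duration. In each cycle $y$ rises from below $c/2b$ to above $2c/b$ and falls back.*

*(iii) If $\mathcal S$ is finite, $\mathcal U$ contains a periodic orbit. If $\mathcal S=\{1,2,3\}$, it contains an asymptotically stable limit cycle.*

*(iv) After the transient, $v\le\epsilon(c+y)$. Up to factors between $1-\epsilon$ and $1+\epsilon$, the duration of each cycle, the range of $x$ in it, the peak of $y$ in it, and the long-run average of $y$ are respectively*

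$$
\frac1{\omega_0}\sqrt{\frac{8\Lambda}{\alpha x_0c}},\qquad z_0\sqrt{\frac{8x_0c\Lambda}{\alpha}},\qquad \frac{c\Lambda}{b},\qquad \frac cb. \tag{8}
$$

In the absence of errors, a match contains a defection only if one of the players uses neither AllC nor Grim. By (i), the average fraction of such matches is $O(c)$.

The second theorem follows the cycles to large amplitude. Define

$$
K=(m-1)(T-P)\ln\frac{m(R-P)}{T-P}-\beta\ln m. \tag{9}
$$

Equation (23) below shows that $K>0$.

**Theorem 2.** *Consider the Moran, linear Moran or local process.*

*(a) Given the fixed data and $0<\kappa<K$, there are $h>0$ and $C_0$ such that conclusions (i)–(iii) hold whenever $c\le h$, Assumptions 1–3 hold, and $e^{-\kappa/c}\le u\le hc^2$.*

*(b) Let $\kappa>K$. For all sufficiently small $c$, all $0\le u\le e^{-\kappa/c}$ and every $Q$, the error-free game with $\mathcal S=\{1,2,3\}$ has no non-constant periodic orbit.*

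In particular, let $u_b(c)$ be the infimum of the mutation rates at which the three-strategy model of Ref. [2] has a limit cycle. For these three rules,

$$
\lim_{c\to0}\,c\ln\frac1{u_b(c)}=K.
$$

The limit does not depend on $S$, on $w$, or on which of the three rules is used. For the payoffs of Ref. [2], $K=36\ln5-16\ln10\approx21.1$.

## IV. DYNAMICS NEAR THE FACE OF THE RESIDENTS

In this section a number $L\ge2\max\{X_0,1/X_0\}$ is fixed first. The positive constants $C$ and $k$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $L$ and the fixed data. We then choose $\epsilon$, $\eta$ and $h$ in this order, each sufficiently small given the preceding ones. We assume $c\le h$, $0<u\le hc^2$ and Assumptions 1–3. In particular $\Lambda\ge\ln(1/h)$ is large.

We put $\gamma=\sqrt{c\Lambda}$. A prime denotes a derivative with respect to the time $\tau$ defined by $d\tau=\omega\,dt$. Sums over $s$ run over outsiders.

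### A. Reduced equations

Let $A=\pi_2-\pi_3$ and $B=\pi_1-\pi_3$. From Eq. (1),

$$
A=c+\alpha x+py-\beta z+O(v+hc),\qquad B=c-by+O(v+hc). \tag{10}
$$

Put $\mu_s=1-\lambda_s-\rho_s$, which is bounded uniformly in $s$. The comparison identity, proved in Appendix A, is

$$
\pi_s-\pi_3=\lambda_sA+\mu_sB-\ell_s+O(v+hc), \tag{11}
$$

$$
\ell_s=c_s-\rho_sc+(T-R)n_{s1}x+p\,n_{s3}z. \tag{12}
$$

Thus every outsider earns a fixed combination of the residents' payoffs, less a handicap $\ell_s$.

We use the variables $X=x/z$, $Y=y/z$, $X_s=x_s/z$ and $U=c+Y$. Where $1/L\le X\le L$, $Y\le L$ and $\sum_sX_s\le1$, both $x$ and $z$ are at least $k$. Assumption 1 then gives $\ell_s\ge k(c+n_{s1}+n_{s3})$.

An outsider with $\lambda_s=1$ which is not a mimic has $n_{s3}\ge\delta^2$, and so $\ell_s\ge k$. Fix $\nu\in[\delta,1)$ so close to $1$ that $(1-\nu)|A|\le\ell_s/2$ for all such outsiders. Set $\nu_s=1$ for mimics, and $\nu_s=\min\{\lambda_s,\nu\}$ otherwise. For every outsider we then have $|(\lambda_s-\nu_s)A|\le\ell_s/2$ and $\lambda_s-\nu_s=O(\ell_s)$.

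Write the cost of Grim as $c\sum_jx_j$. The contributions of the residents to $A/z$ and $B/z$ are then affine functions of $(X,Y)$. Let $(X^*,Y^*)$ be their common zero, and put $\xi=X-X^*$ and $\zeta=Y-Y^*$. Using Eq. (A2) for the outsiders' contribution to $B$, we obtain

$$
\begin{aligned}
A&=z(\tilde\alpha\xi+\tilde p\zeta)+O(v),\\
B&=z(\tilde c\xi-\tilde b\zeta)-\sum_s\big[b\nu_s+O(\ell_s)\big]x_s.
\end{aligned} \tag{13}
$$

Here $\tilde\alpha,\tilde p,\tilde b$ are within $O(c)$ of $\alpha,p,b$, and

$$\tilde c=c\,[1+O(h)],\qquad X^*=X_0+O(c),\qquad \tilde bY^*=(c/z_0)[1+O(h)].$$

The size of an oscillation will be measured by Volterra's function, with the outsiders added to it. With $\Phi(r,r^*)=r-r^*-r^*\ln(r/r^*)$, let

$$
E=\tilde\alpha\,\Phi(X,X^*)+\tilde b\,\Phi(Y,Y^*)+b\sum_sX_s,\qquad H=\frac{E}{\tilde bY^*}. \tag{14}
$$

Note that $Y\ge Y^*e^{-H-1}$ and $U\le Cc(1+H)$. Outsiders will be measured by

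$$
F_s=\frac{X_s}{c^{1-\nu_s}\,Y^{\nu_s}X^{\mu_s-\sigma}}, \tag{15}
$$

where the constant $\sigma\in(0,1)$ is fixed in Lemma 1. Let $F_{\rm m}$ and $F_{\rm r}$ be the sums of $F_s$ over mimics and over the remaining outsiders, and let $F=F_{\rm m}+F_{\rm r}$. The exponents are uniformly bounded, so these sums may be differentiated term by term.

We work in the region

$$
\mathcal B=\{1/L\le X\le L,\ \ 0<Y\le L,\ \ F_{\rm m}\le\eta,\ \ F_{\rm r}\le\eta\}.
$$

For the Fermi process we add the condition $H\le2\Lambda$ to $\mathcal B$, and we assume $c\Lambda^3\le h$, as is the case in Theorem 1. Since $c^{1-\nu_s}Y^{\nu_s}\le U$, in $\mathcal B$ we have

$$
X_s\le CF_sU,\qquad v\le\sum_sX_s\le C\eta U. \tag{16}
$$

By Eq. (6), each ratio $x_j/z$ has derivative $(x_j/z)[\Psi(\pi_j-\pi_3)+O(u)]+M_j$, where

$$
\Psi(r)=\sum_ix_i\big[\psi(r+\pi_3-\pi_i)-\psi(\pi_3-\pi_i)\big],\qquad M_j=\frac{u}{\omega z}\sum_ix_i\bar g_iQ_{ij}.
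$$

For the first three rules $\Psi(r)=r$, and we set $\chi=0$.

For the Fermi process we set $\chi=\gamma^2$. The slope of $\Psi$ lies between $k$ and $1$ on the bounded range of arguments that occurs. The condition $H\le 2\Lambda$ gives $\xi,A,B=O(\gamma)$ and $U,v=O(\gamma^2)$. Hence $\Psi(r)=r[1+O(\chi)]$ for $r=O(\gamma)$. From $c\Lambda^3\le h$ we get $\chi\gamma\le\sqrt h\,c$ and $\chi\le\sqrt{hc}$.

For all four rules, Eq. (11) and the mean value theorem now give

$$
\begin{aligned}
(\ln X)'&=B\,[1+O(\chi)]+O(u)=c-by+O(\eta U),\\
(\ln Y)'&=A\,[1+O(\chi)]+M_2/Y+O(u)=A+M_2/Y+O(\eta U),\\
X_s'&=X_s\big[\nu_sA+\mu_sB-\vartheta_s\ell_s+O(\eta U)\big]+M_s,
\end{aligned} \tag{17}
$$

with $k\le\vartheta_s\le2$. The mutation terms satisfy $\sum_jM_j\le Cu$. If $Y\le c$, then $\bar g_1$ and $\bar g_3$ are $\frac12+O(c)$ and $y+v=O(c)$, so Assumption 2 yields

$$
M_2\ge ku,\qquad \sum_{s\text{ mimic}}M_s\le Chu\qquad(Y\le c). \tag{18}
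$$

### B. Outsiders remain rare

**Lemma 1.** *In $\mathcal B$,*

$$
F'\le-k\sum_s(\ell_s+U)F_s+Cu\Big(\frac1c+\frac1Y\Big). \tag{19}
$$

*If in addition $Y\ge c\,e^{-(2-\nu)\Lambda}$, then $F_{\rm m}'<0$ whenever $F_{\rm m}=\eta$, and $F_{\rm r}'<0$ whenever $F_{\rm r}=\eta$.*

*Proof.* On differentiating Eq. (15), the terms $\nu_sA+\mu_sB$ cancel. Apart from mutation, the growth rate of $F_s$ is

$$-\vartheta_s\ell_s+\sigma(c-by)+O(\eta U).$$

Since $\ell_s\ge\theta c$, we can fix $\sigma$ so that $\sigma c\le\vartheta_s\ell_s/2$ for all $s$. Then

$$
F_s'\le-k(\ell_s+U)F_s-\nu_s\frac{M_2}{Y}F_s+C\frac{M_s}{c}\Big(\frac cY\Big)^{\nu_s}.
$$

Summing over $s$ gives Eq. (19).

Suppose $F_{\rm m}=\eta$, and sum over mimics only. The first term contributes at most $-k\eta c$. If $Y\le c$, the other two contribute at most $(Ch-k\eta)u/Y<0$, by Eq. (18). If $Y>c$, they contribute at most $Cu/c\le Chc$. In both cases $F_{\rm m}'<0$.

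For the remaining outsiders $\nu_s\le\nu$. Using $u/c=ce^{-\Lambda}$ and the lower bound on $Y$, their total source is at most

$$Cce^{-\Lambda}\big[1+(c/Y)^\nu\big]\le Cc\,e^{-(1-\nu)^2\Lambda}.$$

This is less than $k\eta c$ because $\Lambda$ is large. ∎

### C. Small oscillations grow

We have $E'=\tilde\alpha\xi(\ln X)'+\tilde b\zeta(\ln Y)'+b\sum_sX_s'$. When Eqs. (13) and (17) are inserted, the terms in $\xi\zeta$ cancel. So do the terms $\pm\tilde\alpha b\,\xi\sum_s\nu_sx_s$, which is the reason for including the outsiders in $E$. The Fermi corrections are bounded by

$$
C\chi\big(c\xi^2+\zeta^2+|\xi\zeta|+\gamma v\big)\le C\sqrt h\,\big(c\xi^2+\zeta^2+cv\big).
$$

Therefore, in $\mathcal B$,

$$
E'=\Gamma-\sum_s\big[b\vartheta_s+O(|\xi|)\big]\ell_sX_s-\tilde bY^*\frac{M_2}{Y}+O\Big(u+U\sum_sX_s\Big), \tag{20}
$$

where $k(c\xi^2+\zeta^2)\le\Gamma\le C(c\xi^2+\zeta^2)$.

**Lemma 2.** *A solution which remains in $\mathcal B$ and has $H(0)\ge2$ satisfies $H\ge e^{-\epsilon}\min\{H(0),(1-\epsilon)\Lambda\}$ at all times. It satisfies $H\ge(1-2\epsilon)\Lambda$ after a time which does not depend on the solution.*

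*Proof.* Suppose $1\le H\le(1-\epsilon)\Lambda$. Then $U\le CE$. By Eq. (16), $X_s\le CF_sE$, and the outsiders contribute at most half of $E$. Hence $\xi^2\ge kc$ or $|\zeta|\ge kc$, and in either case $\Gamma\ge kc^2$.

Since $Y\ge Y^*e^{-H-1}$, we also have $u/c+u/Y\le Cce^{-\epsilon\Lambda}$. Equation (20) now gives

$$
(\ln H)'\ge\frac{kc}{\Lambda}-C\sum_s(\ell_s+U)F_s-Cce^{-\epsilon\Lambda}.
$$

By Eq. (19), there is a constant $C_1$ such that $Z=\ln H-C_1F$ obeys $Z'\ge kc/\Lambda$ in this range.

Choose $\eta$ with $2C_1\eta\le\epsilon$, so that $\ln H-\epsilon\le Z\le\ln H$. Then $Z(0)>0$, and $Z'\ge kc/\Lambda$ whenever $0\le Z\le\ln[(1-\epsilon)\Lambda]-\epsilon$. Both claims follow. ∎

### D. Structure of a cycle

A *quiet phase* is a maximal time interval on which $Y<\epsilon Y^*$. An *outbreak* is one on which $Y>Y^*/\epsilon$.

**Lemma 3.** *As long as a solution remains in $\mathcal B$ with $H\ge\Lambda/2$, it alternates between quiet phases and outbreaks, and the following hold.*

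*(a) In a quiet phase $(\ln X)'=c[1+O(\epsilon)]$. In an outbreak $(\ln X)'\le-kc/\epsilon$.*

*(b) Each passage from one to the other takes time at most $\epsilon\gamma/c$. During it $\xi\ge k\gamma$ if $Y$ is rising and $\xi\le-k\gamma$ if $Y$ is falling, and*

$$
\tilde\alpha\,\Phi(X,X^*)=\tilde bY^*\,[H+O(1/\epsilon)]. \tag{21}
$$

*Proof.* Part (a) follows from the first line of Eq. (17). Since $\ln X$ is bounded, it implies that quiet phases and outbreaks have bounded duration.

In the band $\epsilon Y^*\le Y\le Y^*/\epsilon$, the last two terms of $E$ are $O(c/\epsilon)$. This gives Eq. (21), and hence $|\xi|\ge k\gamma$. By Eqs. (13) and (17), in this band $(\ln Y)'=z\tilde\alpha\xi+O(c/\epsilon)$. This has the sign of $\xi$ and modulus at least $k\gamma$. The band is therefore crossed monotonically, in time at most $C\ln(1/\epsilon)/\gamma$. This time is less than $\epsilon\gamma/c$, because $\gamma^2/c=\Lambda$ is large. ∎

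## V. CYCLES OF CO-OPERATION

### A. Small amplitudes: proof of Theorem 1

Take $L=2\max\{X_0,1/X_0\}$. By Eq. (7), $\gamma^2\le h$. Let

$$\mathcal K=\{2\le H\le(1+2\epsilon)\Lambda,\ F_{\rm m}\le\eta,\ F_{\rm r}\le\eta\},$$

and define $\mathcal U$ by the corresponding strict inequalities.

*Trapping.* Follow a solution from $\mathcal K$ for as long as $H\le(1+3\epsilon)\Lambda$. During this time $|\xi|\le C\gamma$ and $U\le C\gamma^2$. Taking $4\epsilon\le1-\nu$, we also have $Y\ge Y^*e^{-H-1}\ge ce^{-(2-\nu)\Lambda}$. By Lemma 1 the solution stays in $\mathcal B$, with $F_{\rm m},F_{\rm r}<\eta$ at positive times.

The range of $\ln X$ is $O(\gamma)$. By Lemma 3, while $H\ge\Lambda/2$ a quiet phase lasts $O(\gamma/c)$ and the rest of a cycle lasts $O(\epsilon\gamma/c)$. Hence there is $\tau_0=C\gamma/c$ such that any window of length $\tau_0$ on which $H\ge\Lambda/2$ contains a complete quiet phase.

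Since $\xi$ is small, the sum containing $\ell_s$ in Eq. (20) makes a non-positive contribution. Thus

$$
H'\le C\Lambda U-M_2/Y. \tag{22}
$$

Equation (17) gives $kY\le2c-(\ln X)'$, so $\int U\,d\tau\le C\gamma$ over any window of length at most $\tau_0$. On such a window the first term of Eq. (22) adds at most $C\gamma\Lambda<\epsilon\Lambda/2$ to $H$.

Now suppose that $H\ge(1+\epsilon)\Lambda$ throughout a window of length $\tau_0$. In its complete quiet phase $\xi$ passes from below $-k\gamma$ to above $k\gamma$ at speed $O(c)$. It therefore spends a time at least $k/\sqrt c$ in $|\xi|\le\sqrt c$. There $\ln(Y^*/Y)\ge H-C$, so Eq. (18) gives $M_2/Y\ge kce^{\epsilon\Lambda}$. The net change of $H$ over the window is at most

$$
\sqrt c\,\big(C\Lambda^{3/2}-ke^{\epsilon\Lambda}\big)\le-\sqrt c.
$$

It follows that $H$ never reaches $(1+3\epsilon)\Lambda$, and that it is at or below $(1+\epsilon)\Lambda$ within a uniformly bounded time. Any later excursion above that level lasts less than $\tau_0$. Together with Lemma 2, this shows that after a uniformly bounded time

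$$(1-2\epsilon)\Lambda\le H\le(1+\tfrac32\epsilon)\Lambda,$$

and the solution lies in $\mathcal U$.

*Averages and cycles.* Integrate $(\ln X)'=c-by+O(\eta U)$ and use $U\le c+Cy$. The upper and lower limits of the $\tau$-average of $y$ are both $(c/b)[1+O(\eta)]$. Since $k\le\omega\le C$, this and Eq. (16) complete the proof of (i). Part (ii) follows from Lemma 3, a cycle running from the start of one quiet phase to the start of the next.

*Periodic orbits.* Let $\mathcal S$ be finite, and set

$$
\Sigma=\{\xi=0,\ \ \tfrac23\Lambda\le\ln(Y^*/Y)\le(1+2\epsilon)\Lambda,\ \ F_{\rm m}\le\eta,\ \ F_{\rm r}\le\eta\}.
$$

In the coordinates $(Y,F_s)$ this set is compact and convex. Whenever $\xi=0$ in a quiet phase, $\ln(Y^*/Y)-1\le H\le\ln(Y^*/Y)$. Hence $\Sigma\subset\mathcal K$, and by Lemma 2 solutions from $\Sigma$ keep $H\ge\Lambda/2$.

By Lemma 3 all zeros of $\xi$ are transversal, and each quiet phase contains exactly one. The map to the $n$th subsequent zero in a quiet phase is therefore continuous. Return times are bounded below, so for large $n$ the bounds on $H$ show that this map sends $\Sigma$ into itself. Brouwer's theorem gives a periodic orbit, which lies in $\mathcal U$ by (i).

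For three strategies, $\Sigma$ is an interval and the map is analytic and increasing, with image in the interior of $\Sigma$. Its displacement has finitely many zeros and changes sign from positive to negative at one of them. That zero gives an asymptotically stable limit cycle. This proves (iii).

*Size of the cycles.* By Eq. (21), at the two ends of a quiet phase

$$
\xi=\mp X_0\sqrt{\frac{2c\Lambda}{\alpha x_0}}\,[1+O(\epsilon)].
$$

By Eq. (14), $|\xi|$ never exceeds this by more than a factor $1+O(\epsilon)$. Since $x=x_0+z_0^2\xi+O(\gamma^2)$, we obtain the range of $x$ in Eq. (8). Dividing the change of $\ln X$ by its rate $c[1+O(\epsilon)]$ gives the duration of the quiet phase. The rest of the cycle adds a relative amount $O(\epsilon)$.

Equations (14) and (16) give $Y\le Y^*\Lambda[1+O(\epsilon)]$ at all times, and $Y=Y^*\Lambda[1+O(\epsilon)]$ when $\xi=0$ in an outbreak. This gives the peak of $y$. The average of $y$ was found above, and the bound on $v$ is Eq. (16). Finally, $\omega=\omega_0[1+O(\gamma)]$ converts $\tau$ to $t$. Reducing $\epsilon$ by a constant factor proves (iv). ∎

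### B. Large amplitudes: proof of Theorem 2(a)

Define

$$
\hat A(X)=\frac{\alpha X-\beta}{1+X},\qquad W(X)=\int_0^X\max\{\hat A(r),0\}\,\frac{dr}{r},\qquad I=\beta-\frac{\alpha X}{m}-pY.
$$

Since $\alpha+\beta=(m-1)(T-P)$ and $\alpha+m\beta=m(m-1)(R-P)$, integration gives

$$
W(mX_0)=(\alpha+\beta)\ln\frac{\alpha+m\beta}{\alpha+\beta}-\beta\ln m=K. \tag{23}
$$

From Eqs. (10) and (17), in $\mathcal B$,

$$
I'=pyI-c(\beta-I)+O(\eta U). \tag{24}
$$

These formulae suggest why $K$ appears. Defectors recovering from a frequency near $u$ break out when $W(X)\approx c\ln(1/u)$. The population survives the outbreak if $I>0$ at that moment, that is, if $X<mX_0$. We now construct a trapping region on this basis.

If $u\ge e^{-1/\sqrt c}$, Theorem 1 applies once $h$ is small enough. So assume $e^{-\kappa/c}\le u\le e^{-1/\sqrt c}$.

Define $X_+\in(X_0,mX_0)$ by $W(X_+)=(\kappa+K)/2$. Put

$$I_+=\tfrac12(\beta-\alpha X_+/m)>0,\qquad r=p/2b,\qquad J=X^rI.$$

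Choose $Y_->0$ with $pY_-\le\min\{1,r/4\}\,I_+$. Then choose $j>0$, smaller than the value of $J$ at $(X_0,0)$, such that $X^r\le j/I_+$ implies $\alpha X/m\le rI_+/4$. The set $\{J\ge j,\ Y\geq 0\}$ is bounded, and $X$ is bounded away from zero on it. Fix $L$ so that $1/L<X<L$ and $Y<L$ there.

Consider the region

$$
\mathcal K=\Big\{J\ge j,\quad W(X)\le(1+\epsilon)\,c\ln\frac{Y}{cu},\quad F_{\rm m}\le\eta,\quad F_{\rm r}\le\eta\Big\}\subset\mathcal B.
$$

On $\mathcal K$ we have $W(X)\le(1+\epsilon)[\kappa+c\ln(L/c)]$, and so $X\le X_+$. We show that each of the defining inequalities is strictly restored by the flow when it becomes an equality.

*The bounds on outsiders.* We have $Y\ge cu\ge ce^{-(2-\nu)\Lambda}$, because $(1-\nu)\Lambda\ge2\ln(1/c)$. Hence Lemma 1 applies.

*The boundary $J=j$.* Here $I\ge k$, and Eqs. (17) and (24) give

$$
(\ln J)'=\frac{py}{2}+c\Big[r-\frac{\beta-I}{I}\Big]+O(\eta U).
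$$

If $Y\ge Y_-$, the first term dominates. If $Y<Y_-$, then $I\ge I_+$. Hence $X^r\le j/I_+$ and $\beta-I\le rI_+/2$, so the bracket is at least $r/2$. In both cases $J'>0$.

*The boundary $W(X)=(1+\epsilon)c\ln(Y/cu)$.* If $X\le X_0$, then $Y=cu$ and $dW/d\tau=0$. Equation (18) gives $M_2/Y\ge k/c$, so $Y'>0$.

If $X>X_0$, write Eq. (10) as $A=(1-y-v)\hat A+c+py+O(\eta U)$. Equation (17) then gives $(\ln Y)'>(1-CU)\hat A$. It also gives

$$
(\ln X)'\le c(1+C\eta)-kY\le(1+\epsilon)\,c\,(1-CU).
$$

Therefore $dW/d\tau=\hat A\,(\ln X)'<(1+\epsilon)\,c\,(\ln Y)'$.

Thus $\mathcal K$ is forward invariant, and its inequalities are strict at positive times. Define $\mathcal U$ by these strict inequalities together with $H>2$. It contains the state with $\xi=0$, $Y=e^{-4}Y^*$ and no outsiders.

Lemmas 2 and 3, and the averaging argument of Sec. V A, give (i) and (ii). For (iii), use $\Sigma=\mathcal K\cap\{\xi=0,\ Y\le Y^*e^{-2\Lambda/3}\}$. The condition $J\ge j$ holds automatically for these values of $X$ and $Y$, so $\Sigma$ is again compact and convex in the coordinates $(Y,F_s)$. Strict invariance and Lemma 2 show that late returns lie in $\Sigma$, with $Y$ in the interior of its range. The fixed-point arguments of Sec. V A now apply. ∎

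## VI. BORDER OF THE LIMIT-CYCLE PHASE

We now prove Theorem 2(b). Fix $\kappa'\in(K,\kappa)$, let $c$ be small, and suppose that there is a non-constant periodic orbit. A frequency which is once positive stays positive, and an edge carries no periodic orbit. The orbit is therefore interior. With three strategies and no errors, the remainder in Eq. (24) comes only from mutation and is $O(u/z^2)$.

*Step 1: the orbit lies in $I>0$.* Fix a large constant $I_0$. On the strip $-I_0\le I\le0$, $z$ is bounded below, so $I'<0$ for small $c$. The orbit cannot meet this strip.

Suppose that it lies in $I<-I_0$, where $z\le C/I_0$. There $\pi_2-\pi_1=\alpha x+mpy-\beta z\ge k$, and so $(\ln y)'\ge kx-Cz-Cu$. Evaluating this at the minimum of $y$ shows that $y\ge1-C/I_0$ along the whole orbit. In that corner of the simplex the divergence of the flow is close to $-(m+1)p<0$. This contradicts Bendixson's criterion.

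Hence $X<mX_0$, $Y<\beta/p$ and $z\ge k$ on the orbit, and

$$
(\ln X)'=c-by+\frac{M_1}{X}+O(u),\qquad (\ln Y)'=A+\frac{M_2}{Y}+O(u),
$$

with $0\le M_1,M_2\le Cu$.

*Step 2: $Y>e^{-\kappa'/c}$.* While $Y\le c^2$ we have $(\ln X)'\ge c(1-Cc)>0$, so $Y$ exceeds $c^2$ somewhere on the orbit. If the claim failed, there would be an arc on which $Y$ goes from $e^{-\kappa'/c}$ to $c^2$ while staying between these values. On this arc $X$ increases and $(\ln Y)'\le\hat A(X)+Cc$. Therefore

$$
\frac{\kappa'}{c}+2\ln c\le\frac{1}{c(1-Cc)}\int_0^{mX_0}\max\{\hat A+Cc,0\}\frac{dX}{X}=\frac{K+O(c)}{c},
$$

which is false for small $c$. It follows also that $M_2/Y$ is exponentially small, so that $\alpha X+pY=\beta+O(c)$ at the extrema of $Y$.

*Step 3: $X$ is bounded below by a positive constant.* Suppose first that $pY\ge\beta/3$ on the whole orbit. Then $X'\le-kX+Cu$, so $X\le Cu$. By Step 2 the orbit lies within $O(c)$ of $(0,\beta/p)$. This point is a hyperbolic saddle at $c=u=0$, so the Jacobian determinant is negative near it. Every fixed point enclosed by the orbit would have index $-1$, which is impossible.

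Hence $pY<\beta/3$ at the minimum of $Y$, and there $X>X_0/2$. Suppose that $X$ also reaches a small constant $X_-$. Take an arc on which $X$ goes from $X_-$ to $X_0/2$ while staying between these values. At its start $X'\ge0$, so $Y\le Cc$.

Whenever $X\le X_0/2$ and $pY\le\beta/4$, we have $(\ln Y)'\le-k$, with $k$ independent of $X_-$. This therefore holds on the whole arc. Since $(\ln X)'\le2c$ there, the arc lasts at least $\ln(X_0/2X_-)/2c$. For $X_-$ small enough, this contradicts Step 2.

*Step 4: Dulac's criterion.* The orbit lies in the rectangle $X_-\le X\le mX_0$, $e^{-\kappa'/c}\le Y\le\beta/p$. Use the coordinates $(\ln X,\ln Y)$ and divide the vector field by $z$. Apart from mutation, its components are

$$c+cX-(b-c)Y\qquad\text{and}\qquad(\alpha+c)X+(p+c)Y-(\beta-c).$$

Its divergence is

$$
cX+(p+c)Y+O\Big(\frac uX+\frac uY\Big),
$$

which is positive throughout the rectangle for small $c$. No periodic orbit can exist. ∎

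## VII. FINITE POPULATIONS

The trapping property carries over to the stochastic process of Sec. II B.

**Corollary.** *In the setting of Theorem 1 or Theorem 2(a), fix a finite $\mathcal S$ and all parameters except $N$. There is $k_1>0$ such that, for large $N$, a population starting in $\mathcal U$ lies in $\mathcal U$ at all times $t_0\le t\le e^{k_1N}$ with probability at least $1-e^{-k_1N}$.*

*Proof.* We use the standard estimate for density-dependent jump processes with Lipschitz rates [17]. On a fixed time interval, the probability of deviating by more than a fixed amount from the deterministic solution decays exponentially in $N$, uniformly in the initial state.

We may take $t_0>0$. The points reached by Eq. (6) from the closure of $\mathcal U$ at times in $[t_0,2t_0]$ form a compact subset of $\mathcal U$. A population starting in $\mathcal U$ therefore lies in $\mathcal U$ throughout $[t_0,2t_0]$, except with probability at most $e^{-3k_1N}$ for some $k_1>0$. Apply this at successive multiples of $t_0$ and take a union bound. ∎

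## VIII. CONCLUSION AND OUTLOOK

Under the assumptions made here, the cycle of co-operation and defection does not depend on restricting the game to three strategies. Each outbreak of defectors removes the surplus of AllC that built up during the preceding quiet phase, and so repays the cost of retaliation. Every other automaton earns less than a fixed combination of the three residents and remains rare. For the Moran, linear Moran and local processes, a mutation rate exponentially small in $1/c$ is enough to maintain this balance, and Eq. (9) gives the exact exponent for the three-strategy game.

Several restrictions remain. The results concern small $c$. They are local, and do not say whether a finite population spends more time in the cycle or near AllD. We have not proved that the periodic orbit is unique. The absence of cycles beyond the border is proved only for three strategies, and the border for the Fermi process is not determined.

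Two of the assumptions raise further questions. If only states are charged, TFT and Grim cost the same, and Assumption 1 fails when both are present. If mimics are common among mutants, they can make up a large part of each outbreak, and Lemma 1 no longer applies. It would be interesting to know whether co-operation then collapses or passes to a cycle with different residents.

## APPENDIX A: PAYOFFS AGAINST THE RESIDENTS

Up to and including its first defection, a strategy $s$ plays in the same way against AllC and Grim. Afterwards AllC always co-operates and Grim always defects. In the error-free game this gives

$$
\begin{aligned}
a_{s1}&=mR+\lambda_s\alpha-(T-R)n_{s1},\\
a_{s2}&=mP-p\,n_{s2},\\
a_{s3}&=mR-\lambda_s\beta-p\,n_{s3}.
\end{aligned} \tag{A1}
$$

The payoffs of the opponents in the first and third of these matches satisfy

$$
a_{1s}-a_{3s}=-\lambda_sb+(R-S)n_{s1}-(T-P)n_{s3}. \tag{A2}
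$$

By Eq. (3), $(m-1)\mu_s=n_{s2}-1+\lambda_s$. It follows from Eq. (A1) that

$$a_{sj}-a_{3j}-\lambda_s(a_{2j}-a_{3j})-\mu_s(a_{1j}-a_{3j})$$

equals $-(T-R)n_{s1}$, $0$ and $-p\,n_{s3}$ for $j=1,2,3$ respectively. The costs contribute $-c_s+(1-\lambda_s-\mu_s)c=-c_s+\rho_sc$ to $\pi_s-\pi_3-\lambda_sA-\mu_sB$. Matches against outsiders contribute $O(v)$, and the perturbation in Assumption 3 contributes $O(hc)$. This proves Eqs. (11) and (12).

## APPENDIX B: COSTS OF FINITE AUTOMATA

We verify Assumption 1 for the cost (4). A strategy which opens with defection has $\rho_s\le0$. Any other has $n_{s2}\ge1$, and so $\rho_s\le1$. The cap $\bar c$ is therefore harmless for small $c$. Consider the cheapest automaton of an outsider; all its states are reachable. There are three cases.

If $n'=0$, the strategy ignores its opponent. Then $n_{s2}\ge m(1-\lambda_s)$ and $\rho_s\le0$. Since $n\ge2$, its cost is at least $c/(1+\theta_0)$.

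If $n'\ge1$ and $(n,n')\ne(2,1)$, its cost is at least $c+c\min\{1,\theta_0\}/(1+\theta_0)$.

If $(n,n')=(2,1)$, its cost is $c$, and it has one co-operating and one defecting state. If it defects against AllC in the first or second round, then $\rho_s\le0$. Otherwise it starts in the co-operating state and leaves that state exactly when the opponent defects. As it is not Grim, it returns after one round of punishment. Then $n_{s2}=1/(1-\delta^2)$ and $\rho_s=1/(1+\delta)$.

Assumption 1 therefore holds for all finite automata, with

$$
\theta=\min\Big\{\frac{1}{1+\theta_0},\ \frac{\theta_0}{1+\theta_0},\ \frac{\delta}{1+\delta}\Big\}.
$$

Finally, a mimic with at most two states would have a single defecting state. It would start there, and would stay there after both of Grim's first two moves, which are co-operation and then defection. It would therefore be AllD. Hence mimics need at least three states.
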